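# Exact 2-Smooth Banach Space Models for Analytic Neural Networks under Spectral Norm Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a feedforward network with real-analytic activations vanishing at zero is *exactly* a linear function of a fixed feature map into a 2-uniformly smooth Banach space. Only the spectral norms of the weights and the Euclidean norms of the inputs and biases are bounded. The constants of the model depend on these bounds, the activations and the computation graph, but not on any width or on the input dimension. This covers tanh, GELU and SiLU networks and ResNets. It also covers Transformers with these activations, fixed numbers of tokens and heads, scaled dot-product attention and regularized LayerNorm. Their Rademacher and sequential Rademacher complexities are therefore at most $C/\sqrt N$, with no logarithmic factors. For centred layerwise tanh networks with spectral norms at most $\omega<1$, one model serves all depths, and $C$ is the product of the norms times a constant depending only on $\omega$. No Hilbert space, and no $L^p$ with $2\le p<\infty$, provides such a model for even one tanh layer of spectral norm above $\pi/2$. Our space is instead built from a new inequality for tensor powers of matrices.

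## 1 Introduction

The spectral norm is the natural measure of the size of a weight matrix. It controls how much a layer amplifies its input, and under standard initializations it stays bounded as the layers widen. However, the usual Rademacher complexity bounds for deep networks also involve Frobenius or group norms, which grow with width (Neyshabur et al., 2015; Bartlett et al., 2017; Golowich et al., 2018; Magen & Shamir, 2023; see also arXiv:2612.08890).

Shilton et al. (2025) proposed to remove these norms by writing the network exactly as

$$\mathbf f(x;\Theta)=\langle\Psi(\Theta),\phi(x)],$$

a bilinear product of weight features and data features. This places the network in a reproducing kernel Banach space (RKBS), where one hopes to argue as for kernel methods. They state a width-independent $1/\sqrt N$ bound for arbitrary topologies under spectral constraints alone. That bound cannot hold as stated. Its proof (their Appendix F) moves the expectation over signs inside the supremum over weights, and for ReLU it contradicts Vardi et al. (2022, Theorem 1). The missing ingredient is geometric: random signs must cancel in the feature space as they do in Hilbert space, and continuity of the bilinear product does not ensure this.

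Hilbert space itself works when the Taylor series of the activation converges on a large enough disc (Shalev-Shwartz et al., 2011; Zhang et al., 2016). Under spectral constraints alone, Vardi et al. (2022, Theorems 4 and 5) bound the complexity of one hidden layer with such an activation, and of deep networks with activation $z^k$. For tanh the method stops at norm $\pi/2$. Neural RKBS with total-variation norms (Parhi & Nowak, 2021; Bartolucci et al., 2024) allow general activations, but their geometry is that of $L^1$. Nor does learnability alone guarantee a useful Banach space model (Ashlagi et al., 2026).

We ask (1) whether deep networks have exact, width-independent models with the same cancellation as Hilbert space, under spectral constraints alone; and (2) whether these can be independent of depth below a threshold. Our contributions are:

1. **Exact 2-smooth model (Theorem 1).** Every fixed architecture built from the nodes of Section 2, with real-analytic activations vanishing at zero, has one such model for all widths and input dimensions. The norm bounds may be arbitrarily large.

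2. **Depth-independent model (Theorem 3).** For tanh and similar activations, one model contains all centred layerwise networks with spectral norms at most $\omega<1$, whatever their depths, widths and biases. Consequently
$$\mathcal R_N\big(\mathcal F:\|W^{[j]}\|\le\omega^{[j]}\le\omega\big)\le C_{\tau,\omega}\frac{\prod_{j=1}^D\omega^{[j]}}{\sqrt N}.$$

3. **Limits (Theorem 6).** Hilbert and $L^p$ spaces ($2\le p<\infty$) do not suffice for Theorem 1, and its analyticity assumption cannot be weakened.

### 1.1 Mathematical Notations

**Norms and products:** $\|\cdot\|$ is the Euclidean norm of a vector, the operator (spectral) norm of a linear map, or the norm of the Banach space at hand. The symbols $\oplus,\otimes,\odot$ denote concatenation (Hilbert direct sum), Kronecker (Hilbert tensor) product and Hadamard product. $A\preceq B$ is the positive semidefinite order. Scalar functions act on vectors coordinatewise.

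**Inputs and signs:** $\mathbb X$ is the closed unit ball of real $\ell_2$. The $\epsilon_i$ are independent uniform signs.

## 2 Setting and Assumptions

An *architecture* is a directed acyclic graph with nodes $j=0,\dots,E$. Node $j$ has parents $\mathbb A^{[j]}$ and value $x^{[j]}\in\mathbb R^{H^{[j]}}$. The input node holds the first $H^{[0]}$ coordinates of $x\in\mathbb X$, and $\mathbf f(x;\Theta)=x^{[E]}$. Every other node has one of five types:

1. **Affine:** $W^{[j]}\big(\bigoplus_{\tilde\jmath\in\mathbb A^{[j]}}x^{[\tilde\jmath]}\big)+b^{[j]}$, where $\|W^{[j]}\|\le\omega^{[j]}$ and $\|b^{[j]}\|\le\beta^{[j]}$.
2. **Activation:** $\tau^{[j]}(x^{[\tilde\jmath]})$, where $\tau^{[j]}:\mathbb R\to\mathbb R$ is real analytic and $\tau^{[j]}(0)=0$.
3. **Product:** $x^{[\tilde\jmath]}\otimes x^{[\tilde\jmath']}$.
4. **Fixed-size map:** $\sigma^{[j]}(x^{[\tilde\jmath]})$, where $\sigma^{[j]}:\mathbb R^k\to\mathbb R^{k'}$ is real analytic.
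5. **Normalization:** $x^{[\tilde\jmath]}\big(\varepsilon+\|x^{[\tilde\jmath]}\|^2/H^{[\tilde\jmath]}\big)^{-1/2}$, where $\varepsilon>0$.

The architecture fixes the graph, the node types, and $\omega^{[j]},\beta^{[j]},\tau^{[j]},\sigma^{[j]},\varepsilon$. The parameter $\Theta\in\mathbb W$ consists of the weights, the biases *and the widths*, including the input dimension. Widths are finite and otherwise arbitrary, subject to compatibility. We write $\mathcal F=\{\mathbf f(\cdot;\Theta):\Theta\in\mathbb W\}$.

Fixed, tied and convolutional weights give subclasses of $\mathcal F$, and skip connections are affine nodes. The Hadamard product and the scaled attention score $\langle q,k\rangle/\sqrt{d_K}$ are norm-one linear images of a product node, for every $d_K$. Softmax over a fixed number of tokens is a fixed-size map. LayerNorm combines types 1 and 5. Thus Transformers with fixed numbers of tokens, heads and layers are included.

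The scaling of the attention score matters. The unscaled score $\langle Wx,x\rangle$, with $W$ a diagonal sign matrix, already shatters arbitrarily many basis vectors.

### 2.1 Characterization of Neural Activations

Type 2 includes tanh, GELU and SiLU, and also sigmoid and softplus after subtracting their values at zero. We assume nothing about radii of convergence.

For the depth-independent result we assume instead that, for some complex measure $\mu$ and some $\delta_0>0$,

$$\tau'(z)=\int e^{itz}\,d\mu(t),\qquad |\mu|(\mathbb R)\le1,\qquad\int e^{\delta_0|t|}\,d|\mu|(t)<\infty.\tag{1}$$

This holds for tanh, with $d\mu=t\,dt/(2\sinh(\pi t/2))$, and also for arctan, sine and the logistic sigmoid.

## 3 Neural Networks in a 2-Smooth Banach Space

**Definition 1.** A *model* of $\mathcal F$ consists of a real Banach space $\mathcal X$, a map $\phi$ from $\mathbb X$ to the unit ball of $\mathcal X$, and linear maps $\Psi(\Theta):\mathcal X\to\mathbb R^{H^{[E]}}$ such that

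$$\mathbf f(x;\Theta)=\Psi(\Theta)\phi(x)\quad\text{for all }x,\Theta,\qquad M:=\sup_\Theta\|\Psi(\Theta)\|<\infty.$$

The model is *2-smooth with constant $K$* if

$$\tfrac12\big(\|y+y'\|^2+\|y-y'\|^2\big)\le\|y\|^2+K\|y'\|^2\qquad\text{for all }y,y'\in\mathcal X.\tag{2}$$

Inequality (2) is one half of the parallelogram law, and is all that the kernel argument needs. Our main result is:

**Theorem 1.** *For every architecture of Section 2, $\mathcal F$ has a 2-smooth model. In particular $\mathcal X$, $\phi$, $K$ and $M$ are independent of the weights, the widths and the input dimension.*

The proof occupies Appendices A–D. We summarize it here.

An analytic activation is, up to a convergent power series, a mixture of waves $e^{itz}$ with exponentially decaying coefficients. We must therefore represent these waves at cost $e^{\delta|t|}$ for arbitrarily small $\delta$. For one neuron this can be done if the neuron may choose among $L=e^{O(|t|)}$ random kernels. One such choice is handled by scalar weights on the kernels, as in $\ell_p$ multiple kernel learning (Kloft et al., 2011).

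A spectrally bounded layer, however, has unboundedly many neurons in unknown directions, each making its own choice. The weight on a kernel must then be a positive *operator* $q$. We spread this operator over $m$ tensor factors, using essentially $(q^{(1-\kappa)/m})^{\otimes m}$ for small $\kappa>0$. Lemma 7 shows that the resulting norm satisfies (2) with $K=O(L^{1/m}/\kappa)$. Taylor's formula supplies $m$ proportional to $|t|$ such factors, so $K$ stays bounded. To pass through further layers, we show that in any product of waves only boundedly many neurons need this treatment.

Concavity of $q\mapsto(q^{a})^{\otimes m}$ for $am\le1$ is due to Lieb (1973) and Ando (1979). Lemma 7 is a quantitative form of it for a truncated power, derived from a theorem of Epstein (1973). We have not found this form in the literature. We also use the sign representation of Krivine (1979). Unbiased random estimates of analytic neurons appear in Daniely & Granot (2019).

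**Corollary 2.** *For scalar outputs, $\mathcal F$ lies in the ball of radius $M$ of a 2-uniformly convex RKBS on $\mathbb X$ whose point evaluations have norm at most one.*

Indeed, replace $\mathcal X$ by the closed span of $\phi(\mathbb X)$ and identify $\Psi\in\mathcal X^*$ with the function $\Psi\phi(\cdot)$. The dual of a 2-smooth space is 2-uniformly convex (Ball et al., 1994).

The constants in Theorem 1 depend on the graph, and we do not estimate them. Below a threshold the dependence on depth can be determined. Consider layerwise networks

$$x^{[j]}=\tau\big(W^{[j]}x^{[j-1]}+b^{[j]}\big)\quad(1\le j<D),\qquad\mathbf f=W^{[D]}x^{[D-1]},$$

and call $\mathbf f(x;\Theta)-\mathbf f(0;\Theta)$ the *centred* network.

**Theorem 3.** *Let $\tau$ satisfy (1) and let $\omega<1$. The centred layerwise networks with all $\|W^{[j]}\|\le\omega$, of all depths and widths and with arbitrary biases, have a common 2-smooth model in which*

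$$\|\Psi(\Theta)\|\le C\prod_{j=1}^D\|W^{[j]}\|.$$

*The constants $C$ and $K$ depend only on $\tau$ and $\omega$.*

See Appendix E for the proof.

## 4 Rademacher Complexity Bounds

Define

$$\mathcal R_N(\mathcal F)=\sup_{x_1,\dots,x_N\in\mathbb X}\ \mathbb E\sup_\Theta\Big\|\frac1N\sum_{i=1}^N\epsilon_i\mathbf f(x_i;\Theta)\Big\|.$$

Define $\mathcal R_N^{\rm seq}$ in the same way, but allow $x_i$ to depend on $\epsilon_1,\dots,\epsilon_{i-1}$. For scalar outputs the first quantity controls generalization, and the second controls regret on adversarial data (Rakhlin et al., 2015).

**Theorem 4.** *If $\mathcal F$ has a 2-smooth model, then $\mathcal R_N(\mathcal F)\le\mathcal R_N^{\rm seq}(\mathcal F)\le M\sqrt{K/N}$. This applies to every architecture of Section 2. For the centred networks of Theorem 3 with depth $D$ and $\|W^{[j]}\|\le\omega^{[j]}\le\omega<1$,*

$$\mathcal R_N^{\rm seq}\le C\sqrt K\,\frac{\prod_{j=1}^D\omega^{[j]}}{\sqrt N}.\tag{3}$$

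*Proof.* This is the standard martingale argument. Put $S_i=\sum_{k\le i}\epsilon_k\phi(x_k)$. Conditioning on the first $i-1$ signs, (2) gives $\mathbb E\|S_i\|^2\le\mathbb E\|S_{i-1}\|^2+K$. Hence $\mathbb E\sup_\Theta\|\Psi(\Theta)S_N\|\le M\sqrt{KN}$. ∎

For tanh, (3) is sharp up to the constant $C\sqrt K$. Spread a unit linear form evenly over $H$ neurons and let $H\to\infty$. The network then tends to $\prod_j\omega^{[j]}$ times that form. Orthonormal inputs now give $\mathcal R_N\ge\prod_j\omega^{[j]}/\sqrt N$.

The perceptron theorem also carries over.

**Corollary 5.** *For each scalar-valued architecture of Section 2 there is a deterministic online classifier with the following property. If some $\mathbf f\in\mathcal F$ satisfies $y_i\mathbf f(x_i)\ge\gamma>0$ along a sequence $(x_i,y_i)\in\mathbb X\times\{\pm1\}$, the classifier makes at most $KM^2/\gamma^2$ mistakes.*

*Proof.* Start from $S=0$. Predict a sign $\hat y$ that maximizes $\|S+\hat y\phi(x_i)\|$, and after a mistake add $y_i\phi(x_i)$ to $S$. By (2), each mistake increases $\|S\|^2$ by at most $K$. After $k$ mistakes, $k\gamma\le\Psi(\Theta)S\le M\sqrt{Kk}$. ∎

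### 4.1 Limits of the Model

**Theorem 6.** *Let $\tau:\mathbb R\to\mathbb R$ be continuous with $\tau(0)=0$.*

*(a) Suppose the networks $u^{\rm T}\tau(Wx)$ with $\|u\|\le1$ and $\|W\|\le\omega$, of all widths and input dimensions, have a model in an $L^p$ space with $2\le p<\infty$. Then $\tau|_{(-\omega,\omega)}$ extends to a bounded holomorphic function on the disc $|z|<\omega$.*

*(b) Suppose the neurons $\tau(\langle w,x\rangle+b)$ with $\|w\|\le1$ and $|b|\le\beta$, in all input dimensions, have a 2-smooth model. Then $\tau$ is real analytic on $(-\beta,\beta)$.*

Since tanh has poles at $\pm i\pi/2$, part (a) rules out kernel models and $L^p$ feature models for tanh when $\omega>\pi/2$. Part (b) is a finite-difference argument in the tradition of Beurling and Pisier (see Pisier, 1982), included to show that the hypothesis of Theorem 1 is needed. Both parts are proved in Appendix F.

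## 5 Conclusions

The programme of exact bilinear models under spectral constraints can be carried out for analytic activations, provided Hilbert space is replaced by a suitable 2-smooth space. The model is independent of width for every architecture of Section 2. For layerwise networks satisfying (1), it is also independent of depth strictly below the unit threshold. We leave open the growth of $K$ and $M$ with depth at and above that threshold, and whether the norm of $\mathcal X$ can be approximated efficiently.

## A An Inequality for Tensor Powers

We use two published results.

- **Epstein (1973).** For $0<a<1$ and a square matrix $C$, the map $A\mapsto\operatorname{tr}(CA^aC^{\rm T})^{1/a}$ is concave on positive definite matrices. It is also increasing, by operator monotonicity of $A^a$.
- **Hansen (1980).** If $F$ is continuous and operator monotone on $[0,\infty)$, $F(0)=0$, $A\succeq0$ and $\|W\|\le1$, then $W^{\rm T}F(A)W\preceq F(W^{\rm T}AW)$.

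Fix an integer $m\ge1$, a number $\kappa\in(0,1)$, and $L,\Lambda\ge1$ with $L\le\Lambda^m$. Put

$$a=\frac{1-\kappa}m,\qquad F(u)=\Big(\frac u{u+L}\Big)^a.$$

Substitute $u/(u+L)$ for $u$ in $u^a=\frac{\sin\pi a}\pi\int_0^\infty\frac u{u+\lambda}\lambda^{a-1}d\lambda$. This gives

$$F(u)=1-\mathbb E_r\frac r{u+r},\tag{4}$$

where $r=\lambda L/(1+\lambda)$ and $\lambda$ has probability density $\frac{\sin\pi a}\pi\frac{\lambda^{a-1}}{1+\lambda}$. In particular $F$ is operator monotone.

**Lemma 7.** *Let $q\succeq I$ and $\Delta$ be real symmetric matrices, and let $\Phi(s)=F(q+s\Delta)^{\otimes m}$. Then at $s=0$,*

$$\Phi'\Phi^{-1}\Phi'\preceq-\frac{2\Lambda}\kappa\,\Phi''.$$

*Proof.* Let $P(s)=F(q+s\Delta)$. At $s=0$ put $B=P^{-1/2}P'P^{-1/2}$ and $S=-P^{-1/2}P''P^{-1/2}$. Write $B_i,S_i$ for these matrices acting on the $i$th tensor factor. Then

$$\Phi^{-1/2}\Phi'\Phi^{-1/2}=\sum_iB_i,\qquad-\Phi^{-1/2}\Phi''\Phi^{-1/2}=\sum_iS_i-\sum_{i\ne j}B_iB_j.\tag{5}$$

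**One factor.** Let $R=(q+r)^{-1}$. By (4), $P'=\mathbb E_r[rR\Delta R]$ and $P''=-2\,\mathbb E_r[rR\Delta R\Delta R]$. Since $(rR)^2\preceq rR$, every vector $\psi$ satisfies

$$\|P'\psi\|^2\le\mathbb E_r\|rR\Delta R\psi\|^2\le-\tfrac12\langle\psi,P''\psi\rangle.$$

Moreover $\|P^{-1}\|\le(1+L)^a\le2\Lambda$. Therefore

$$0\preceq B^2\preceq\Lambda S.\tag{6}$$

**Two factors.** Suppose $m\ge2$, so that $a\le1/2$. Let $\rho$ be positive definite with eigenvalues $\rho_i$. Put $C=\rho^{a/2}P(0)^{-1/2}$ and $Y(s)=CP(s)C^{\rm T}$.

The function $u/(u+L)$ is operator concave. By Epstein's theorem and monotonicity, $\operatorname{tr}Y(s)^{1/a}$ is therefore concave near $s=0$. At $s=0$ we have

$$Y=\rho^a,\qquad Y'=\rho^{a/2}B\rho^{a/2},\qquad Y''=-\rho^{a/2}S\rho^{a/2}.$$

In an eigenbasis of $\rho$, the divided-difference formula for the second derivative of a trace function gives

$$0\ge a\,\frac{d^2}{ds^2}\operatorname{tr}Y^{1/a}=-\operatorname{tr}(\rho S)+\sum_{i,j}\frac{\rho_i^{1-a}-\rho_j^{1-a}}{\rho_i^a-\rho_j^a}(\rho_i\rho_j)^aB_{ij}^2,$$

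with the limiting value when $\rho_i=\rho_j$. If $\rho_i/\rho_j=e^{2u}$, the coefficient of $B_{ij}^2$ equals

$$\sqrt{\rho_i\rho_j}\,\frac{\sinh((1-a)u)}{\sinh(au)}\ge\frac{1-a}a\sqrt{\rho_i\rho_j},$$

because $\sinh(u)/u$ increases with $|u|$. Hence

$$\sum_{i,j}\sqrt{\rho_i\rho_j}\,B_{ij}^2\le\frac a{1-a}\operatorname{tr}(\rho S).\tag{7}$$

By continuity (7) also holds for semidefinite $\rho$.

Any vector in a twofold tensor product has a singular value decomposition $\psi=\sum_i\sqrt{\rho_i}\,e_i\otimes e_i'$. Let $B_{ij}$ and $\tilde B_{ij}$ be the entries of $B$ in the two bases. Applying (7) in each basis,

$$\langle\psi,(B\otimes B)\psi\rangle\le\tfrac12\sum_{i,j}\sqrt{\rho_i\rho_j}\,(B_{ij}^2+\tilde B_{ij}^2)\le\frac a{2(1-a)}\langle\psi,(S\otimes I+I\otimes S)\psi\rangle.$$

**All factors.** Summing this operator inequality over ordered pairs gives

$$\sum_{i\ne j}B_iB_j\preceq\frac{(m-1)a}{1-a}\sum_iS_i\preceq(1-\kappa)\sum_iS_i,$$

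which also holds trivially for $m=1$. The second expression in (5) is thus at least $\kappa\sum_iS_i$. Using (6) as well, $(\sum_iB_i)^2\preceq(\Lambda+1)\sum_iS_i\preceq2\Lambda\sum_iS_i$. Conjugating by $\Phi^{1/2}$ completes the proof. ∎

## B Construction of the Feature Space

### B.1 Families and Blocks

A *family* $h$ assigns to each $\Theta$ a map $h(\cdot;\Theta)$ from $\mathbb X$ to a Hilbert space, which may depend on $\Theta$. It is *fixed* if it does not depend on $\Theta$. Real spaces are complexified when needed.

Write $h\sqsubseteq Z$ if, for each $\Theta$, there is a linear contraction taking $Z(x;\Theta)$ to $h(x;\Theta)$ for all $x$. Equivalently,

$$\Big\|\sum_ic_ih(x_i;\Theta)\Big\|\le\Big\|\sum_ic_iZ(x_i;\Theta)\Big\|$$

for all finite sums with complex coefficients. This relation is transitive and respects $\oplus$ and $\otimes$, and $h\odot h'\sqsubseteq h\otimes h'$. By an *average* we mean a sum or integral against a complex measure of total variation at most one. An average of families $\sqsubseteq Z$ is again $\sqsubseteq Z$.

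**Definition 2.** A *block of order $m\ge1$ and size $L\ge1$* is a family

$$Z(x;\Theta)=\bigoplus_j\sqrt{Q_j}\,\langle w_j,\xi(x)\rangle^m\,\chi(x)\ \in\ \bigoplus_jL^2(\Omega;\mathcal K)$$

built from the following data.

- *Fixed data:* a probability space $\Omega$, real separable Hilbert spaces $\mathcal H,\mathcal K$, vectors $\xi(x)\in\mathcal H$ with $\|\xi(x)\|\le1$, and $\mathcal K$-valued random vectors $\chi(x)$ with $\|\chi(x)\|\le1$ almost surely.
- *Data depending on $\Theta$:* finitely many $w_j\in\mathcal H$ with $\sum_jw_jw_j^{\rm T}\preceq I$, and finitely-valued random variables $Q_j\in[0,L]$ with $\mathbb EQ_j\le1$.

A family $h$ is *routed* if $h\sqsubseteq\bigoplus_sc_sZ_s$ for countably many constants $c_s\ge0$ and blocks $Z_s$ whose orders and sizes satisfy, for some $\Lambda\ge1$ and $\gamma>0$,

$$L_s\le\Lambda^{m_s},\qquad\sum_sc_s^2e^{\gamma m_s}<\infty.\tag{8}$$

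Informally, $Q_j$ routes neuron $j$ to the kernels it needs. Blocks have norm at most one, so routed families are bounded. Any fixed map into the unit ball of a real separable Hilbert space is a block of order and size one.

**Lemma 8.** *Every real routed family has a 2-smooth model.*

*Proof.* First consider one block with $L\le\Lambda^m$, and take $\kappa,a,F$ as in Appendix A. Let $\mathcal Q$ be the convex set of finitely-valued random operators $q$ on $\mathcal H$ such that $q-I$ is positive of finite rank and $\mathbb Eq\preceq2I$. On $L^2(\Omega;\mathcal K\otimes\mathcal H^{\otimes m})$ define

$$\|y\|_{\mathcal X}^2=L^{1-\kappa}\sup_{q\in\mathcal Q}\mathbb E\big\langle y,\,(I\otimes F(q)^{\otimes m})\,y\big\rangle.\tag{9}$$

This norm is equivalent to the Hilbert norm, so it is complete.

**Smoothness.** Take $q_\pm\in\mathcal Q$. For $|s|\le1$ put

$$q(s)=\tfrac{1+s}2q_++\tfrac{1-s}2q_-,\qquad\Phi(s)=I\otimes F(q(s))^{\otimes m},\qquad y_s=y+sy'.$$

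Lemma 7 applies at each $s$ on every finite-dimensional subspace of $\mathcal H$ containing the ranges of $q_\pm-I$. By density its conclusion holds for $\Phi(s)$. Writing $u=\|\Phi^{-1/2}\Phi'y_s\|$, we obtain pointwise on $\Omega$

$$\frac{d^2}{ds^2}\langle y_s,\Phi y_s\rangle\le-\frac\kappa{2\Lambda}u^2+4u\|\Phi^{1/2}y'\|+2\|\Phi^{1/2}y'\|^2\le\Big(\frac{8\Lambda}\kappa+2\Big)\langle y',\Phi y'\rangle.$$

Thus $g(s)=L^{1-\kappa}\mathbb E\langle y_s,\Phi y_s\rangle$ satisfies $g''\le2K\|y'\|_{\mathcal X}^2$, where $K=1+4\Lambda/\kappa$. It follows that

$$\tfrac12\big(g(1)+g(-1)\big)\le\|y\|_{\mathcal X}^2+K\|y'\|_{\mathcal X}^2.$$

Taking the supremum over $q_\pm$ gives (2).

**Data features.** Put $\phi(x)=\chi(x)\otimes\xi(x)^{\otimes m}$. Since $F(u)\le(u/L)^a$, Jensen's inequality gives

$$\|\phi(x)\|_{\mathcal X}^2\le\sup_q\mathbb E\langle\xi,q^a\xi\rangle^m\le\sup_q\mathbb E\langle\xi,q\xi\rangle^{1-\kappa}\le2.$$

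**Weight features.** Define $A_\Theta y=\bigoplus_j\sqrt{Q_j}\langle w_j^{\otimes m},y\rangle$, pairing only the $\mathcal H$ factors. Then $A_\Theta\phi(x)=Z(x;\Theta)$.

The operator $q=I+\sum_jQ_jw_jw_j^{\rm T}$ belongs to $\mathcal Q$. Monotonicity and Hansen's inequality give $F(q)\succeq\sum_jF(Q_j)w_jw_j^{\rm T}$. Take $m$th tensor powers and discard the mixed terms, which are positive. Since $F(Q_j)^m\ge Q_j/(2L)$,

$$F(q)^{\otimes m}\succeq\frac1{2L}\sum_jQ_j(w_jw_j^{\rm T})^{\otimes m}.$$

Hence $\|A_\Theta y\|^2\le2L^\kappa\|y\|_{\mathcal X}^2$.

**Sums of blocks.** Given (8), choose $\kappa$ with $\Lambda^\kappa\le e^\gamma$. The $\ell_2$ sum of the spaces $\mathcal X_s$ satisfies (2) with the same $K$. The feature map $\bigoplus_sc_sL_s^{\kappa/2}\phi_s$ is bounded by (8). The operator $\bigoplus_sL_s^{-\kappa/2}A_{\Theta,s}$ has norm at most $\sqrt2$ and takes this feature map to $\bigoplus_sc_sZ_s$. Compose with the contraction onto $h$, take real parts, and rescale the feature map. ∎

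### B.2 Products

**Lemma 9.** *Scalar multiples, finite direct sums and finite tensor products of routed families are routed.*

*Proof.* Only the tensor product of two families needs an argument. Let $Z,Z'$ be blocks of orders $m\ge m'$ and sizes $L,L'$. There are two ways to bound $Z\otimes Z'$.

**Merging.** On $\Omega\times\Omega'$, form the block with data

$$\xi\otimes\xi',\qquad\chi\otimes\chi'\otimes\xi^{\otimes(m-m')},\qquad w_j\otimes w'_{j'},\qquad Q_jQ'_{j'}.$$

It has order $m'$ and size $LL'$. Pairing its $(j,j')$ component with $w_j^{\otimes(m-m')}$ is a contraction and yields $Z\otimes Z'$.

**Absorbing.** Since $\sum_{j'}(w'_{j'}w_{j'}'^{\rm T})^{\otimes m'}\preceq I$, we have $Z'\sqsubseteq\sqrt{L'}\,\chi'\otimes\xi'^{\otimes m'}$. The family $\chi'\otimes\xi'^{\otimes m'}$ is fixed and can be included in $\chi$. So $Z\otimes Z'\sqsubseteq\sqrt{L'}Z''$ for a block $Z''$ of order $m$ and size $L$.

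Now take two sums satisfying (8) with common $\Lambda,\gamma$, and choose $\eta\in(0,1)$ with $\Lambda^\eta\le e^{\gamma/2}$. Consider each pair of blocks.

- If $m'\ge\eta m$, merge. The new size is at most $(\Lambda^{1+1/\eta})^{m'}$.
- Otherwise absorb. The squared coefficient grows by the factor $L'\le e^{\gamma m/2}$.

The resulting sum satisfies (8) with $\Lambda^{1+1/\eta}$ and $\gamma/2$. ∎

## C Exponentials of Kernel Families

A *kernel family* is a family $v=W_\Theta\,\xi(x)\in\mathbb R^{H}$, where $\xi$ is a fixed map into the unit ball of a real separable Hilbert space and $\sup_\Theta\|W_\Theta\|<\infty$. The width $H$ may depend on $\Theta$.

**Lemma 10.** *For every kernel family $v$ and every $\delta>0$ there is a routed family $Z$ such that, for all $\Theta$ and all $\lambda\in\mathbb R^H$,*

$$e^{i\langle\lambda,v\rangle}\sqsubseteq e^{\delta\|\lambda\|_1}Z.$$

*Proof.* After rescaling $v$ and $\delta$, we may assume $v_j=\langle w_j,\xi\rangle$ with $\sum_jw_jw_j^{\rm T}\preceq I$. The fixed family $\Gamma=\bigoplus_{l\ge0}2^{-l-1}\xi^{\otimes l}$ has norm at most one, and

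$$\sum_la_l\langle w,\xi\rangle^l\sqsubseteq\Big(2\sum_l|a_l|(2\|w\|)^l\Big)\Gamma,\qquad v^{\odot l}\sqsubseteq2^{l+1}\Gamma\quad(l\ge1).\tag{10}$$

**Step 1: random signs.** We recall Krivine's construction. Put $a_l=(\pi/4)^{2l+1}/(2l+1)!$, so that $\sum_la_l=\sinh(\pi/4)<1$. For $w,\xi$ in the unit ball, the vectors

$$\bigoplus_l\sqrt{a_l}\,w^{\otimes(2l+1)},\qquad\bigoplus_l(-1)^l\sqrt{a_l}\,\xi^{\otimes(2l+1)}$$

have inner product $\sin(\frac\pi4\langle w,\xi\rangle)$. Extend them to unit vectors using two separate extra coordinates. Apply an isonormal Gaussian process and take signs. By Grothendieck's arcsine identity, the resulting mean-zero signs $\alpha(w)$ and $\beta(\xi)$ satisfy $\mathbb E\,\alpha(w)\beta(\xi)=\frac12\langle w,\xi\rangle$.

**Step 2: one frequency.** Let $1/\eta\ge4$ be an integer. For $t\in\mathbb Z\setminus\{0\}$ put $T=|t|$, $J=T/\eta$ and $m=\lceil\eta T\rceil$. Take independent copies $(\alpha_k,\beta_k)_{k\le J}$ of the signs in Step 1. Set

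$$Q_j=\prod_{k\le J}\big(1+\alpha_k(w_j)\big),\qquad\chi(x)=e_{n(x)}\otimes\Gamma(x),$$

where $n(x)$ counts the positive $\beta_k(\xi(x))$ and $e_0,\dots,e_J$ is the standard basis of $\mathbb R^{J+1}$. Since $\mathbb EQ_j=1$, these data define a block $Z_t$ of order $m$ and size $2^J\le(2^{1/\eta^2})^m$.

For real $|u|\le T$, independence gives

$$(1+iuv_j/J)^J=\mathbb E\Big[Q_j\prod_{k\le J}\big(1+2iu\beta_k(\xi)/J\big)\Big].$$

The product over $k$ is a function of $n(x)$ with modulus at most $e^{2\eta T}$.

Next write $e^{iuz}(1+iuz/J)^{-J}=\sum_lc_lz^l$. Expanding the logarithm and using $2T/J\le1/2$,

$$\sum_l|c_l|2^l\le\exp\Big(J\sum_{l\ge2}\frac{(2T/J)^l}l\Big)\le e^{4\eta T}.$$

By (10), $e^{iuv_j}$ is therefore a linear functional of $\sqrt{Q_j}\chi$ of norm at most $2\sqrt{J+1}\,e^{6\eta T}$. Applying these functionals componentwise,

$$v^{\odot m}\odot e^{iuv}\sqsubseteq2\sqrt{J+1}\,e^{6\eta T}Z_t.\tag{11}$$

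Taylor's formula states that

$$e^{itz}-1=\sum_{1\le l<m}\frac{(itz)^l}{l!}+\frac{(itz)^m}{m!}\int_0^1m(1-s)^{m-1}e^{istz}\,ds.$$

Use (10) for the sum and (11) for the remainder. Since $\sum_{l\le m}(2T)^l/l!\le(2/\eta)^me^{\eta T}$, we obtain

$$e^{itv}-1\sqsubseteq C_\eta\,e^{\eta(8+\log(2/\eta))T}\,(\Gamma\oplus Z_t).$$

Choose $\eta$ with $\eta(8+\log(2/\eta))\le\delta/4$. As $m\le T$, condition (8) holds with $\gamma=\delta/4$ for the family

$$G=\bigoplus_{t\in\mathbb Z\setminus\{0\}}e^{-\delta|t|/2}\big(e^{itv}-1\big).$$

Thus $G$ is routed.

**Step 3: many frequencies.** Fix an integer $k\ge16/\delta^2$. Given $\lambda$, keep its $k$ entries of largest modulus, round them toward zero to integers, and set all other entries to zero. The resulting vector $t$ satisfies

$$\|t\|_1\le\|\lambda\|_1,\qquad\|\lambda-t\|\le\sqrt k+\|\lambda\|_1/\sqrt k.$$

Each of the at most $k$ nontrivial factors of $e^{i\langle t,v\rangle}$ satisfies $e^{it_jv_j}\sqsubseteq\sqrt2\,e^{\delta|t_j|/2}(1\oplus G)$. By (10), $e^{i\langle\lambda-t,v\rangle}\sqsubseteq2e^{2\|\lambda-t\|}\Gamma$. Hence

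$$e^{i\langle\lambda,v\rangle}\sqsubseteq e^{\delta\|\lambda\|_1}\cdot2^{1+k/2}e^{2\sqrt k}\,(1\oplus G)^{\otimes k}\otimes\Gamma.$$

The number $k$ does not depend on $\lambda$ or $\Theta$, so Lemma 9 completes the proof. ∎

## D Proof of Theorem 1

### D.1 Tame Families

Further layers involve arbitrarily many products, while Lemma 9 allows only boundedly many. We therefore track all tensor powers at once.

Call a set $\mathcal M$ of families *admissible* if there is a single routed $Z$ such that

$$h_1\otimes\cdots\otimes h_r\sqsubseteq Z\qquad\text{for all }r\ge0\text{ and }h_1,\dots,h_r\in\mathcal M,$$

where the empty product is $1$. Two rules follow.

- **(R1)** A union of two admissible sets is admissible. Reorder the factors and use $Z\otimes Z'$.
- **(R2)** An admissible set stays admissible, *with the same $Z$*, if we add tensor products of members, families $\sqsubseteq$ a member, or averages of members. The last case follows by multilinearity.

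Define $\varrho(h)=\inf\{R>0:\{h/R\}\text{ is admissible}\}$. The rules give

$$\varrho(h+h')\le\varrho(h)+\varrho(h'),\qquad\varrho(h\otimes h')\le\varrho(h)\varrho(h'),\qquad\varrho(A_\Theta h)\le\sup_\Theta\|A_\Theta\|\,\varrho(h).\tag{12}$$

Since routed families are bounded, $\|h(x;\Theta)\|\le\varrho(h)$. A kernel family satisfies $\varrho(v)\le\sup_\Theta\|W_\Theta\|$, because $\bigoplus_r(\xi/R)^{\otimes r}$ is fixed and bounded for $R>1$.

**Definition 3.** An $\mathbb R^H$-valued family $h$ is *tame* if $\inf_v\varrho(h-v)=0$, the infimum being over kernel families.

A tame family has finite $\varrho$, so it is routed. Kernel families are closed under sums, tensor products and uniformly bounded affine maps. By (12), so are tame families; for products use

$$h\otimes h'-v\otimes v'=(h-v)\otimes h'+v\otimes(h'-v').$$

Concatenations and Hadamard products are obtained from these operations. Tame families are also closed under limits in $\varrho$.

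**Lemma 11.** *Let $h$ be tame with values in $\mathbb R^H$, let $\mathcal M$ be an admissible set of $\mathbb C^H$-valued families, and let $\delta>0$. Then $\{e^{-\delta|t|}e^{ith}\odot g:t\in\mathbb R,\ g\in\mathcal M\}$ is admissible.*

*Proof.* First let $h=v$ be a kernel family. Let $Z$ witness the admissibility of $\mathcal M$, and take $Z_v$ from Lemma 10. In a tensor product of $r$ members of the new set, the coordinate $\mathbf j=(j_1,\dots,j_r)$ equals

$$e^{-\delta\sum_k|t_k|}\,e^{i\langle\lambda_{\mathbf j},v\rangle}\,(g_1\otimes\cdots\otimes g_r)_{\mathbf j},\qquad\lambda_{\mathbf j}=\sum_kt_ke_{j_k}.$$

Since $\|\lambda_{\mathbf j}\|_1\le\sum_k|t_k|$, the prefactor is a functional of $Z_v$ of norm at most one. Applying these functionals coordinate by coordinate, the product is $\sqsubseteq g_1\otimes\cdots\otimes g_r\otimes Z_v\sqsubseteq Z\otimes Z_v$. This family is routed by Lemma 9.

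In general write $h=v+u$ with $\varrho(u)<\delta/2$. Then $\mathcal M\cup\{2u/\delta\}$ is admissible, and

$$e^{-\delta|t|/2}e^{itu}\odot g=\sum_{l\ge0}e^{-\delta|t|/2}\frac{(it\delta/2)^l}{l!}\,(2u/\delta)^{\odot l}\odot g$$

is an average. By (R2) these families form an admissible set. Apply the kernel case to that set with $\delta/2$. ∎

### D.2 Analytic Functions of Tame Families

**Lemma 12.** *Let $h$ be tame, $R>\varrho(h)$, $\delta>0$, and $U=\{z\in\mathbb C:|\operatorname{Re}z|\le R,\ |\operatorname{Im}z|\le\delta\}$.*

*(a) Let $g$ be tame and of the same width as $h$. Let $\sigma_j$, possibly depending on $\Theta$, be holomorphic and uniformly bounded on a fixed neighbourhood of $U$, and real at real points. Then $(\sigma_j(h_j)g_j)_j$ is tame.*

*(b) Suppose $h$ has fixed width $k$. Let $\sigma$ be holomorphic near $U^k$ and real at real points. Then $\sigma(h)$ is tame.*

*Proof.* (a) By scaling, assume $\{g\}$ is admissible. We claim that for some $c>0$ the set

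$$\big\{c\,(\zeta-h)^{-1}\odot g:\zeta\in\partial U\big\}\tag{13}$$

is admissible. Choose $R'$ with $\varrho(h)<R'<R$. On the vertical sides, expand

$$(\zeta-h)^{-1}\odot g=\sum_l\zeta^{-l-1}R'^{\,l}\,(h/R')^{\odot l}\odot g.$$

The coefficients have total modulus at most $1/(R-R')$. On the sides $\operatorname{Im}\zeta=\pm\delta$, use

$$(\zeta-h)^{-1}\odot g=\mp i\int_0^\infty e^{\pm it\zeta+\delta t/2}\,\big(e^{-\delta t/2}e^{\mp ith}\odot g\big)\,dt.$$

The families in parentheses form an admissible set by Lemma 11, and the coefficients have total variation $2/\delta$. Rules (R1) and (R2) prove the claim.

The values of each $h_j$ lie inside $U$. Cauchy's formula, with the diagonal maps $\operatorname{diag}(\sigma_j(\zeta))$, now gives

$$\varrho\big((\sigma_j(h_j)g_j)_j\big)\le C\sup_{\Theta,j}\sup_U|\sigma_j|,\tag{14}$$

where $C$ depends only on $h$, $g$ and $U$.

Fix $\eta>0$. By Montel's and Runge's theorems there is a finite list of polynomials such that each $\sigma_j$ is within $\eta$, on $U$, of some $\pi_j$ in the list. Replacing $\pi(z)$ by $\frac12\big(\pi(z)+\overline{\pi(\bar z)}\big)$, we may take their coefficients real. The family $(\pi_j(h_j)g_j)_j$ is a finite sum of bounded diagonal images of Hadamard products, so it is tame. Apply (14) to $\sigma_j-\pi_j$ and let $\eta\to0$.

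(b) Apply (13) to each of the $k$ coordinates with $g=1$. Cauchy's formula on $(\partial U)^k$ gives $\varrho(\sigma(h))\le C\sup_{U^k}|\sigma|$. A function holomorphic near a compact convex set is a uniform limit of polynomials there (Oka–Weil), so we conclude as in (a). ∎

### D.3 Induction over the Graph

We show that every node is tame. The input node is a kernel family. Affine and product nodes preserve tameness by Appendix D.1.

**Activation nodes.** Write $\tau(h)=\sigma(h)\odot h$, where $\sigma(z)=\tau(z)/z$ is real analytic. Fix $R>\varrho(h)$. For small enough $\delta$, $\sigma$ is holomorphic near $U$, so Lemma 12(a) applies.

**Fixed-size maps.** In the same way, Lemma 12(b) applies to each output coordinate.

**Normalization nodes.** It suffices to show that $(\varepsilon+\|h\|^2/H)^{-1/2}$ is tame. Choose an integer $H_0$ with $\varrho(h)^2<\varepsilon\sqrt{H_0}/2$. Multiplication by the indicator of $H>H_0$, or of its complement, is a bounded $\Theta$-dependent linear map, so we may treat the two cases separately.

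- The scalar $\mathbb 1_{H>H_0}\|h\|^2/H$ is a functional of $h\otimes h$ of norm at most $H_0^{-1/2}$. It is therefore tame with $\varrho<\varepsilon/2$. Apply Lemma 12(b) to $(\varepsilon+z)^{-1/2}$ with $R=\varepsilon/2$.
- For $H\le H_0$, pad $h/\sqrt H$ with zeros to width $H_0$, and apply the fixed-size map $(\varepsilon+\|\cdot\|^2)^{-1/2}$.

Thus the output node is tame, hence routed, and Lemma 8 provides the model. ∎

## E Proof of Theorem 3

A network with a zero weight matrix is constant, and for it we take $\Psi=0$. Otherwise extend the network arbitrarily, so that $\Theta$ is an infinite sequence of layers with $0<\|W^{[j]}\|\le\omega$. Put

$$p_j=\prod_{k\le j}\|W^{[k]}\|\le\omega^j,\qquad g_j=p_j^{-1}W^{[j]}\big(x^{[j-1]}(x)-x^{[j-1]}(0)\big).$$

The centred network of depth $D$ is $p_Dg_D$. By Lemma 8, applied with parameter $(\Theta,D)$, it suffices to find one routed $Z$ with $g_j\sqsubseteq4Z$ for all $j$.

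Let $c=W^{[j]}x^{[j-1]}(0)+b^{[j]}$. By (1),

$$g_{j+1}=\frac{W^{[j+1]}}{\|W^{[j+1]}\|}\big(\sigma_k(p_jg_{j,k})\,g_{j,k}\big)_k,\qquad\sigma_k(z)=\int_0^1\!\!\int e^{itc_k}e^{istz}\,d\mu(t)\,ds.\tag{15}$$

The $\sigma_k$ are real on $\mathbb R$, and are holomorphic and uniformly bounded on $|\operatorname{Im}z|<\delta_0$. Put $\psi(r)=\int e^{r|t|}d|\mu|(t)$. By convexity there is $C_0\ge0$ with $\psi(r)\le1+C_0r$ on $[0,\delta_0]$.

**Early layers.** The family $g_1$ is a kernel family with $\varrho(g_1)\le1$. By Lemma 12(a), every $g_j$ is tame. The maps $\operatorname{diag}(e^{itc_k})$ are unitary, so Lemma 11 and (15) give $\varrho(g_{j+1})\le\psi(\delta)\varrho(g_j)$ for every $\delta\in(0,\delta_0]$. Letting $\delta\to0$ shows that $\varrho(g_j)\le1$ for all $j$.

Choose $D_0$ with

$$4\omega^{D_0}\le\delta_0,\qquad\prod_{j\ge D_0}(1+4C_0\omega^j)\le2.$$

By (R1), the set $\mathcal M=\{g_1/2,\dots,g_{D_0}/2\}$ is admissible. Let $Z$ be a witness.

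**Late layers.** Put $R_{D_0}=2$ and $R_{j+1}=R_j(1+4C_0\omega^j)$, so that $R_j\le4$. Suppose that $g_j/R_j$ has been added to $\mathcal M$ without changing $Z$. The $l$th Taylor coefficient of each $\sigma_k$ has modulus at most $\int|t|^ld|\mu|/l!$. Expanding (15) therefore writes $g_{j+1}$ as a sum of contractions of the families $(g_j/R_j)^{\otimes(l+1)}$, with total coefficient at most

$$R_j\,\psi(\omega^jR_j)\le R_{j+1}.$$

By (R2) we may add $g_{j+1}/R_{j+1}$, again without changing $Z$. By induction $g_j\sqsubseteq4Z$ for all $j$. ∎

## F Proof of Theorem 6

**(a)** Fix $d$, $k$ and a complex number $z$ with $|z|\le1$. For functions on $\{\pm1\}^d$ define

$$T_zg(s)=\mathbb E_{s'}\Big[\prod_{i\le d}(1+zs_is_i')\,g(s')\Big].$$

This operator multiplies Walsh functions of degree $l$ by $z^l$, so it is a contraction on $L^2$.

Let $x_{j,s}$ be the copy of $s/\sqrt d$ in the $j$th of $k$ disjoint coordinate blocks, and put $\phi_j(s)=\phi(x_{j,s})$. Draw independent uniform $s_1,\dots,s_k\in\{\pm1\}^d$, and set

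$$y=k^{-1/2}\sum_j\epsilon_j(T_z\phi_j)(s_j).$$

Take the network with $u_j=\epsilon_j/\sqrt k$ and orthogonal rows $\omega x_{j,s_j}$. Since $\tau(0)=0$, its complexified functional satisfies

$$\Psi y=F_d(z):=\mathbb E_{s}\Big[\prod_{i\le d}(1+zs_i)\ \tau\Big(\frac\omega d\sum_is_i\Big)\Big].$$

Rosenthal's inequality states that independent centred variables satisfy

$$\mathbb E\Big|\sum Y_j\Big|^p\le C_p\Big[\Big(\sum\mathbb E|Y_j|^2\Big)^{p/2}+\sum\mathbb E|Y_j|^p\Big].$$

Apply it at each point of the measure space underlying $L^p$, and integrate. Using $L^2$ contractivity in the first term and $\|T_z\phi_j(s)\|_p\le2^d$ in the second,

$$\mathbb E\|y\|_p^p\le C_p\Big[\int\Big(\frac1k\sum_j\mathbb E_s|\phi_j(s)|^2\Big)^{p/2}+k^{1-p/2}2^{dp}\Big].$$

The integral is at most one by Jensen's inequality. The last term tends to zero as $k\to\infty$ if $p>2$, and is not needed if $p=2$. So the polynomials $F_d$ are bounded on the unit disc, uniformly in $d$.

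On $[-1,1]$ they are the Bernstein polynomials of $\tau(\omega\,\cdot)$, and converge to it. Montel's theorem gives the holomorphic extension.

**(b)** Take distinct standard basis vectors $e_{l,i}$ for $l\le k$ and $i\le N$, and independent signs $\epsilon_{l,i}$. For $\mathbf i\in\{1,\dots,N\}^k$ put

$$x_{\mathbf i}=\frac1{\sqrt k}\sum_le_{l,i_l},\qquad w=\frac1{\sqrt{kN}}\sum_{l,i}\epsilon_{l,i}e_{l,i},\qquad y=N^{-k}\sum_{\mathbf i}\epsilon_{1,i_1}\cdots\epsilon_{k,i_k}\,\phi(x_{\mathbf i}).$$

Inequality (2) implies $\mathbb E\|\sum_i\epsilon_iy_i\|^2\le K\sum_i\|y_i\|^2$. Using this $k$ times gives $\mathbb E\|y\|^2\le(K/N)^k$.

With $h=1/(k\sqrt N)$ we have $\langle w,x_{\mathbf i}\rangle=h\sum_l\epsilon_{l,i_l}$. Apply $\Psi(w,b)$ to $y$ and take expectations:

$$h^{-k}\Big|\mathbb E\Big[\epsilon_1\cdots\epsilon_k\,\tau\Big(b+h\sum_{l\le k}\epsilon_l\Big)\Big]\Big|\le M\big(k\sqrt K\big)^k\qquad(|b|\le\beta).$$

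The left side is the modulus of a $k$th central difference quotient. As $N\to\infty$, this quotient converges to $\tau^{(k)}$ in the sense of distributions. Thus on $(-\beta,\beta)$ all derivatives of $\tau$ are bounded functions, with $|\tau^{(k)}|\le M\,k!\,(e\sqrt K)^k$. Hence $\tau$ is real analytic there. ∎
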